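# A Counting Proof of the Causality Theorem for Bayesian Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Druzdzel and Simon characterized the Bayesian belief networks (BBNs) whose arcs can be read causally: each node must form a separate mechanism with its direct predecessors, and each node without predecessors must be exogenous. We prove this theorem directly from the definition of causal ordering, by counting the unknowns in a set of equations and looking at its earliest equation. The proof needs no auxiliary model, matrix triangularization, or matching theory. We also give short proofs of the two supporting theorems of the original paper, although the main proof uses neither.

## 1 INTRODUCTION

A joint probability distribution can usually be represented by many Bayesian belief networks (Pearl, 1988). These networks agree about every observation, yet they may disagree about what happens when the system is manipulated. Anyone who uses a network to choose an action therefore needs to know whether its arcs run from causes to effects.

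Druzdzel and Simon (1993) answered this question in terms of the causal ordering of Simon (1953), a procedure that extracts a directed graph from the equations describing a system's mechanisms. They reach their main result, Theorem 3, in three stages. They build equations that reproduce the network's distribution. They analyze acyclic models by bringing the structure matrix into triangular form with row and column interchanges. Finally, they compare the constructed equations with those of the system.

Later work offers a second route. Nayak (1995) computes causal orderings from a perfect matching between equations and variables (see also Gonçalves & Porto, 2016). Dash and Druzdzel (2008) show that every such matching is consistent with Simon's procedure. Blom *et al.* (2021, Theorem 6) prove that the output of the procedure can be recovered from the strongly connected components of a graph oriented by the matching. Mooij (2026) starts from the matching formulation and appeals to Dulmage and Mendelsohn (1958) for its independence of the matching chosen. The causality theorem follows quickly from this theory, but the work is then done by general results that must accommodate arbitrary feedback.

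This paper dispenses with both routes. A network already comes with an order on its nodes, and in that order the earliest equation of any subset selected by Simon's procedure has only one unknown. The ingredients are familiar. Our counting step is an elementary instance of the consistency that Dash and Druzdzel establish, and taking the earliest equation is the folklore way to see that a triangular matrix admits at most one perfect matching. The contribution is to show that these two steps prove the full theorem, with no cited result.

Section 2 fixes the definitions. Section 3 proves the three theorems of Druzdzel and Simon under their original numbers. The proof of Theorem 3 can be read without the other two.

## 2 SIMULTANEOUS EQUATIONS MODELS

A *model* consists of $n$ equations in $n$ system variables. The equations may have any functional form. They may also contain error variables, which are treated as given and never counted among the variables or unknowns.

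**Definition 1 (self-contained set)** *A nonempty set of equations is self-contained if it has as many unknowns as equations and none of its subsets has fewer unknowns than equations. It is minimal if no proper subset is self-contained.*

In particular, one equation with one unknown is self-contained.

### 2.1 STRUCTURAL EQUATIONS

We adopt the modeling premises of Druzdzel and Simon. A system is described by a self-contained *structural model*, which has one equation for each mechanism. The variables of an equation are those that take part directly in its mechanism. A variable is *exogenous* when its value is set from outside. Such a setting counts as a mechanism, and these settings are precisely the equations with a single variable.

Whether an equation describes a real mechanism is a matter of domain knowledge. The mathematics concerns what follows once the structural model is given.

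### 2.2 CAUSAL ORDERING

**Definition 2 (causal ordering)** *Begin with a self-contained model, all of whose variables are unknown. While equations remain, perform the following step.*

- *Choose a minimal self-contained subset $C$ of the remaining equations. We say that $C$ determines its unknowns.*
- *Draw an arc into each of these unknowns from every other variable, known or unknown, that appears in $C$.*
- *Delete $C$ and regard its unknowns as known.*

*The graph drawn by a run of this procedure is a causal graph of the model.*

Variables that are determined together receive arcs in both directions. This records the convention of Druzdzel and Simon that a minimal subset with several equations is a feedback loop.

The procedure cannot stall, because the equations left after a step, if any, are again self-contained. Indeed, equally many equations and unknowns have been removed. Moreover, if some $j$ remaining equations had fewer than $j$ unknowns, then before the step they and $C$ would have formed $j+|C|$ equations with fewer than $j+|C|$ unknowns. Every run therefore uses each equation once and determines each variable once.[^1]

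**Example:** A resistor of resistance $r$ is connected to a supply of voltage $v$. It carries current $c$ and dissipates power $p$. The structural model is

$$v=\mathcal E_1,\qquad r=\mathcal E_2,\qquad v-rc=0,\qquad p-vc=0 .$$

The first two equations determine $v$ and $r$. The third then determines $c$, and the fourth determines $p$. The arcs are $v\to c$, $r\to c$, $v\to p$, and $c\to p$. □

## 3 CAUSALITY IN BAYESIAN BELIEF NETWORKS

Let $\mathcal B$ be a BBN with nodes $x_1,\dots,x_n$, and let $\pi_i$ be the set of direct predecessors of $x_i$. The graph is acyclic, so we number the nodes in such a way that every member of $\pi_i$ has index smaller than $i$.

The first theorem says that a network can always be written as a set of equations. We claim no novelty for its proof. The interval construction is that of Druzdzel and Simon, written here for finitely or countably many outcomes. It is now standard as a case of the functional representation lemma (see Wang *et al.*, 2025), as is solving the equations in order (see Makhija, 2026, Lemma 2).

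**Theorem 1 (representability)** *If the variables of $\mathcal B$ are discrete, there is a model $\mathcal S$ with equations $x_i=g_i(\pi_i,\mathcal E_i)$ and independent uniform errors $\mathcal E_i$ whose unique solution has the joint distribution of $\mathcal B$.*

**Proof:** For each $i$ and each assignment $a$ to $\pi_i$, partition $[0,1)$ into intervals $I_i(b\mid a)$, one for each outcome $b$ of $x_i$, with lengths equal to the network's conditional probabilities $Pr_i(b\mid a)$. Set $g_i(a,\varepsilon)=b$ when $\varepsilon\in I_i(b\mid a)$. Let the $\mathcal E_i$ be independent and uniform on $[0,1)$.

Solving in the order $x_1,\dots,x_n$ gives exactly one solution. It equals $(b_1,\dots,b_n)$ precisely when $\mathcal E_i\in I_i(b_i\mid b_{\pi_i})$ for every $i$. This event has probability $\prod_i Pr_i(b_i\mid b_{\pi_i})$, which is the probability that $\mathcal B$ assigns to $(b_1,\dots,b_n)$. □

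The second theorem describes the acyclic models. It can be read off Definition 2 without forming a matrix.

**Theorem 2 (acyclicity)** *A causal graph of a self-contained model is acyclic if and only if every subset chosen in drawing it is a single equation. In that case each equation determines one of its variables, and its other variables are the direct predecessors of that one.*

**Proof:** A chosen subset with several equations determines several variables, and any two of them form a cycle. A single equation determines one variable and draws arcs into it from its other variables, all of which were determined earlier. If every step is of this second kind, all arcs lead from earlier steps to later ones, so there is no cycle. □

We come to the main theorem. Let $\mathcal M$ be the structural model of a system whose variables are the nodes of $\mathcal B$. The variables need not be discrete, and $\mathcal M$ is not assumed to be free of feedback. The network *reflects the causal structure* of the system if its graph is a causal graph of $\mathcal M$.

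**Theorem 3 (causality in BBNs)** *The network $\mathcal B$ reflects the causal structure of the system if and only if*

1. *for each node, the system has a separate mechanism whose variables are that node and its direct predecessors, and*
2. *every node without predecessors is exogenous.*

*When these conditions hold, every run of causal ordering on $\mathcal M$ draws the graph of $\mathcal B$.*

**Proof:** Since $\mathcal M$ has $n$ equations, the two conditions say that

$$\text{the equations can be labeled } e_1,\dots,e_n \text{ so that the variables of } e_i \text{ are } \{x_i\}\cup\pi_i . \tag{$*$}$$

When $\pi_i$ is empty, $e_i$ is the equation that makes $x_i$ exogenous.

$\boxed{\Longrightarrow}$ Suppose that a run draws the graph of $\mathcal B$. Two variables determined together would form a cycle, so each $x_i$ is determined by a single equation of its own. Call it $e_i$. The arcs into $x_i$ come from exactly the other variables of $e_i$, which gives $(*)$.

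$\boxed{\Longleftarrow}$ Assume $(*)$ and consider any run. We show that every step chooses a single equation $e_i$ and determines $x_i$. Such a step draws exactly the arcs from $\pi_i$ to $x_i$, so the run draws the graph of $\mathcal B$.

Suppose that all earlier steps were of this form, and let $C$ be the subset chosen next. Each $e_j\in C$ contains $x_j$, which is still unknown. As $C$ has only $|C|$ unknowns, these are all of them. Take the smallest $i$ with $e_i\in C$. The members of $\pi_i$ have smaller indices, so they are not among the unknowns of $C$. Thus $x_i$ is the only unknown of $e_i$, the set $\{e_i\}$ is self-contained, and minimality forces $C=\{e_i\}$. □

Druzdzel and Simon also phrase their criterion as agreement in structure between $\mathcal M$ and the model $\mathcal S$ of Theorem 1. That is again $(*)$, since the $i$-th equation of $\mathcal S$ has variables $\{x_i\}\cup\pi_i$. Their concluding observation, that only one graph can meet the conditions for a given system, follows from the last sentence of Theorem 3.

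**Example:** For the resistor of Section 2.2, consider a network with arcs $c\to v$, $r\to v$, $v\to p$, and $c\to p$. The nodes $v$ and $p$ each form a mechanism with their direct predecessors. However, $c$ has no predecessors and is not exogenous, so the network is not causal. If a current source replaces the voltage supply, the first equation becomes $c=\mathcal E_1$. Then $(*)$ holds, and the same network is causal. □

## 4 CONCLUSION

The causality theorem of Druzdzel and Simon rests on two short observations. If causal ordering draws an acyclic graph, each variable is determined by an equation of its own. Conversely, if the equations correspond to the nodes of a network as in $(*)$, counting identifies the unknowns of each chosen subset, and its earliest equation can be solved alone.

Neither observation involves probabilities, so the theorem does not depend on the representability of the network by equations. Nor does the proof need a prior theorem on the uniqueness of causal ordering, since the same argument covers every run.

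[^1]: Simon (1953) removes all the current minimal subsets in one round. This amounts to one of the runs allowed here, because, as he showed, distinct minimal subsets $C$ and $D$ share neither equations nor unknowns. To check this, write $N(\cdot)$ for the set of unknowns. Then $|C\cap D|\le|N(C\cap D)|\le|N(C)\cap N(D)|=|C|+|D|-|N(C\cup D)|\le|C\cap D|$. A nonempty $C\cap D$ would thus be self-contained, contrary to minimality, so every term is zero. This fact serves only to reconcile the two descriptions of the procedure.
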